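# The Treewidth that Forces Hardness of Approximate Belief Updating in Binary Max-2-Connected Bayes Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Null-evidence belief updating is known to be hard to approximate on some max-2-connected topologies. We show that, even with binary variables, it is NP-hard under randomized reductions on *every* polynomial-time constructible family of such topologies that has in-degree $O(\log n)$ and treewidth $\Omega(n^{\epsilon}\sqrt{nh})$ for some $\epsilon>0$. Here $n$ is the number of ancestors of the query node, and $h$ measures their largest distance to it. The bound is tight up to the factor $n^\epsilon$: there are max-2-connected topologies of treewidth $\Omega(\sqrt{nh})$ on which exact updating takes polynomial time for all binary tables. With three-valued variables, treewidth $\Omega(n^\epsilon)$ already forces hardness.

*Key words:* Bayes network, Complexity, Max-k-connected, Treewidth

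## 1 Introduction

A Bayes network consists of a directed acyclic graph $D$, whose nodes are random variables with finite domains, and a conditional probability table (CPT) for each node. Its distribution on the node set $V$ is

$$\Pr(V)=\prod_{v\in V}\Pr(v\mid \mathrm{Parents}(v)).$$

*Null-evidence belief updating* asks for the marginal of a query node $s$ when nothing has been observed. Only the ancestors of $s$ affect the answer, so we assume throughout that every node has a directed path to $s$. We call $(D,s)$ a *topology* and measure it by three numbers. Its size $n$ is the number of nodes. Its depth $h$ is the largest number of nodes on a shortest directed path to $s$. Its treewidth $t$ is that of the moral graph, in which each node forms a clique with its parents.

Belief updating is NP-hard, both exactly [5] and approximately [6]. For bounded domains it can be done in time exponential only in $t$ [12]. Another way to restrict the topology is to make it *max-$k$-connected*, that is, to allow no more than $k$ directed paths from one node to another. Shimony and Domshlak [16] showed that the null-evidence problem is easy for $k=1$ and hard to approximate for $k\ge3$. Karpas, Shimony and Beimel [10] proved that relative approximation is NP-hard for $k=2$, using domains that grow with the instance. A binary version follows from the hardness of satisfiability for Boolean formulas that read each variable twice [9]. These reductions choose their own topologies, so they do not tell us whether a given family of max-2-connected topologies is hard.

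Results that cover every family of large treewidth are known in other settings. The closest is that of Chandrasekaran, Srebro and Harsha [3], for binary undirected models with arbitrary potentials. Amarilli, Bourhis and Senellart [1] and Amarilli and Monet [2] prove such results for weighted counting problems. For Bayes networks, Kwisthout, Bodlaender and van der Gaag [11] give a conditional lower bound in terms of $t$ for exact inference with unbounded domains. The difficulty in our setting is that, without evidence, a violated constraint must be reported to $s$ along the arcs of the network. The report competes with the data for the single bit that each node holds.

In this paper we determine, up to a factor $n^\epsilon$, how much treewidth overcomes this difficulty. The hardness results below concern constructible families of in-degree $O(\log n)$ and use zero-error randomized reductions.

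- With binary variables, every max-2-connected family with $t=\Omega(n^\epsilon\sqrt{nh})$ is hard to approximate within any factor. If max-2-connectedness is dropped, hardness holds for the factor $2^{n^c}$, for every constant $c$ (Theorem 1).
- There are max-2-connected families with $t=\Omega(\sqrt{nh})$, with depths ranging from logarithmic to linear, on which exact binary updating is polynomial (Theorem 2).
- With three values, $t=\Omega(n^\epsilon)$ suffices for hardness at any depth (Theorem 3).

## 2 Main Result

**Definition** A *family* is a sequence of topologies $D_1,D_2,\ldots$ with in-degrees $O(\log n)$, such that $D_m$ has at least $m$ nodes and is computable in time polynomial in $m$. *Approximation within a factor $\rho$* on a family is the following problem.

Input: A member of the family, with rational CPTs.
Output: A number $p$ with $\Pr(s=1)/\rho\le p\le\rho\Pr(s=1)$.

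The bound on in-degrees just keeps the tables polynomial in size. We call a problem *hard* if it is NP-hard under zero-error randomized polynomial-time reductions. A polynomial algorithm for a hard problem would give $\mathrm{NP}=\mathrm{ZPP}$.

**Theorem 1** *Fix $\epsilon>0$ and any family with $t=\Omega(n^\epsilon\sqrt{nh})$. Let all variables be binary.*

*(a) If the family is max-2-connected, then deciding whether $\Pr(s=1)>0$ is hard, even with all CPT entries in $\{0,\frac12,1\}$. Hence approximation within any factor is hard.*

*(b) Whether or not the family is max-2-connected, approximation within $2^{n^c}$ is hard for every fixed positive integer $c$.*

As in [1,2,3], we embed a planar instance in a graph of large treewidth. We use the grid-minor theorem of Chekuri and Chuzhoy [4], in the form stated in [2, Theorem 2.1].

**Embedding theorem** *There are a constant $c_0$ and a zero-error randomized polynomial-time algorithm that, given a planar graph $P$ of maximum degree 3 and a graph $G$ with $\mathrm{tw}(G)\ge|V(P)|^{c_0}$, finds a subdivision of $P$ as a subgraph of $G$.*

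Part (a) is by reduction from 3-SAT with a planar variable-clause incidence graph [13]. We may assume that each clause has two or three literals, and that each variable occurs twice positively and once negatively. To reach this standard form, first eliminate unit clauses and variables that occur once. Then replace each variable with $k\ge2$ occurrences by copies $y_1,\ldots,y_k$, in the cyclic order of the embedding, and add the clauses $y_i\vee\neg y_{i+1}$ (indices modulo $k$). Finally, negate each copy that occurs twice negatively.

Part (b) is by reduction from maximum independent set in planar graphs of maximum degree 3, which is NP-hard [7].

**Proof of Theorem 1.** Let $D$ be a sufficiently large member of the family. Since $t<n$, the hypothesis gives $h<n$. We fill in the CPTs of $D$ in four steps. As in [10], the bits of the instance will sit on edges, and a tree of "and" nodes will collect the tests made at the vertices. Here all of these parts must be found inside $D$.

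(1) *Blocks.* For each $v\ne s$ choose an arc that starts a shortest path to $s$. These arcs form a tree $T$ directed towards $s$. Let $T_v$ consist of the nodes whose path in $T$ passes through $v$, including $v$. Call $v$ *big* if $|T_v|>\sigma$, where $\sigma=\sqrt{nh}$. The big nodes form a subtree containing $s$. The other nodes are partitioned into maximal subtrees $T_a$ of size at most $\sigma$. We call these *blocks*, and call $a$ the *root* of its block. Let $G$ be the simple graph on the blocks in which two blocks are adjacent if an arc of $D$ joins them.

(2) *Ports.* Take a subgraph $W$ of $G$, specified below, with all degrees between 1 and 3. For each edge $e$ of $W$ fix an arc $u_e\to v_e$ of $D$ between its two blocks. Let $x_e$ denote the value of $u_e$. The *ports* of a block $B$ of $W$ are the nodes $u_e$ for the edges $e$ at $B$. A port is an *output* if it lies in $B$, and an *input* otherwise. Let $B^+$ be the tree $B$ extended by the arcs $u_e\to v_e$ from its inputs. Each input is a leaf of $B^+$ and differs from the other ports. Outputs may be internal nodes, and may coincide.

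(3) *Gadgets.* Each block $B$ of $W$ receives a *gadget*. This consists of CPTs for the nodes of $B$, depending only on their parents in $B^+$, and a function $\varphi_B:\{0,1\}\to[0,1]$. The block *accepts* with probability $\varphi_B(\text{value of its root})$. For $x\in\{0,1\}^{E(W)}$, clamp the inputs of $B$ according to $x$, and let $f_B(x)$ be the probability that its outputs agree with $x$ and it accepts. This depends only on the edges at $B$.

(4) *Other nodes.* The nodes of blocks outside $W$ are constantly 0. A big node $v$ is 0 if one of its big parents in $T$ is 0. Otherwise it is 1 with probability $\prod_B\varphi_B(\text{value of the root of }B)$, taken over the blocks of $W$ whose roots are parents of $v$ in $T$.

A gadget *realizes* a relation on the edges at $B$ if $f_B\ge\frac18$ on the relation and $f_B=0$ off it, its CPT entries lie in $\{0,\frac12,1\}$, and $\varphi_B$ takes values in $\{0,1\}$.

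For example, suppose that a block consists of two nodes $w\to a$, with inputs $x_2,x_3$ entering $w$ and an input $x_1$ entering $a$. Let $w=x_2\vee x_3$, give $a$ the CPT in Table 1, and put $\varphi_B(b)=b$. This realizes $\neg(x_1\wedge(x_2\vee x_3))$. Note that the topology dictates which edge plays the role of $x_1$.

| $x_1$ | $w$ | $\Pr(a=1\mid x_1,w)$ |
|---|---|---|
| 0 | 0 | 1 |
| 0 | 1 | 1 |
| 1 | 0 | 1 |
| 1 | 1 | 0 |

Table 1. The CPT of the root in the example.

The reductions rest on three claims.

**Claim 1** $\mathrm{tw}(G)\ge n^{\epsilon/2}$.

Nodes at the same distance from $s$ have disjoint subtrees, so at most $n/\sigma$ of them are big. Thus there are at most $hn/\sigma=\sigma$ big nodes. In an optimal tree decomposition of $G$, replace each block by its nodes, and add all big nodes to every bag. This gives a tree decomposition of the undirected graph underlying $D$, with bags of size at most $\sigma(\mathrm{tw}(G)+2)$.

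Now add to each bag the parents of its members. The bags containing a given node remain connected, because the node already shared a bag with each of its children. We obtain a tree decomposition of the moral graph. If $\Delta$ is the largest in-degree, then

$$t+1\le(\Delta+1)\sqrt{nh}\,(\mathrm{tw}(G)+2).$$

Since $\Delta=O(\log n)$, the claim follows for large $n$.

**Claim 2** *For any choice of gadgets,*

$$\Pr(s=1)=\sum_{x\in\{0,1\}^{E(W)}}\ \prod_{B\in V(W)}f_B(x).\tag{1}$$

In a complete state of positive probability, $s=1$ holds exactly when all big nodes are 1. The CPT entries of the big nodes then multiply to $\prod_B\varphi_B(\text{value of the root of }B)$. Group these states by the vector $x$ that they induce. For fixed $x$, the remaining factors of a block involve only its own nodes, and summing over those nodes gives $f_B(x)$. This proves (1). The argument is unaffected by directed cycles among the blocks.

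**Claim 3** *The following gadgets can be computed in polynomial time for a block $B$ of $W$.*

*(i) If $B$ has degree 2, a gadget realizing $x_e=x_{e'}$.*

*(ii) If $B$ has degree 2 and has an input, a gadget realizing $\neg(x_e\wedge x_{e'})$.*

*(iii) For any rational $0<\delta<1$, a gadget with $f_B(1,\ldots,1)\ge\frac18$, with $f_B(0,\ldots,0)\ge\frac\delta8$, and with $f_B\le\delta$ except at $(1,\ldots,1)$.*

*(iv) If $D$ is max-2-connected, a gadget realizing the disjunction of the edges at $B$. If in addition $B$ has degree 3, a gadget realizing $\neg(x_e\wedge(x_{e'}\vee x_{e''}))$ for some "special" edge $e$, which depends only on $B$ and its three arcs.*

Let $K$ be the union of the paths in $B^+$ from the ports to the root. Nodes of $B$ outside $K$ are constantly 0. Every leaf of $K$ is a port, and we make those leaves that are outputs fair coins. Each outcome of these coins has probability at least $\frac18$. Unless stated otherwise, a node with one parent in $K$ copies it, and $\varphi_B(b)=b$.

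For (i) and (ii), suppose first that the two ports are distinct leaves of $K$. Then the node where their paths merge can test either relation. Otherwise $K$ is a path, and we put $\varphi_B\equiv1$. Copying along the path realizes equality. In (ii), the input is the leaf of the path and the other port is a later node. Make that port 0 if its parent in $K$ is 1, and a fair coin otherwise.

For (iii), let every non-leaf of $K$ be the conjunction of its parents in $K$. Put $\varphi_B(1)=1$ and $\varphi_B(0)=\delta$. The root is 1 exactly when all ports are 1. If all leaves have the same value, then every port has that value. The three bounds follow.

For (iv), recall that all nodes reach $s$. In a max-2-connected topology, therefore, no node has three children, and no node with two children is a proper ancestor of another such node. Each $u_e$ has two children, namely $v_e$ and its child in $T$. Two edges at $B$ with the same port would give that port a third child. Hence the ports are distinct leaves of $K$. Taking disjunctions at all non-leaves realizes the first relation.

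For the second relation, let $w$ be the first node common to the three paths. It has two or three parents in $K$, so one of them, say $w'$, lies on the path of exactly one port. The edge of that port is the special edge. Take disjunctions at the non-leaves before $w$. Make $w$ equal to 0 exactly when $w'$ and at least one other parent of $w$ in $K$ are 1. This proves Claim 3.

By Claim 1, for any planar graph $P$ of maximum degree 3 we can choose $m$ polynomial in $|V(P)|$, construct $D=D_m$, and find a subdivision of $P$ in $G$. It remains to choose $P$, $W$ and the gadgets.

*Part (a).* We cannot control which edge of a block is special, so we leave room to reroute the edges. Obtain $P$ from the incidence graph of the formula by replacing each variable vertex with a center $q$ and two nested hexagons,

$$a_0b_0a_1b_1a_2b_2\qquad\text{and}\qquad a'_0b'_0a'_1b'_1a'_2b'_2.$$

For $j=0,1,2$ add the edges $qa_j$ and $b_ja'_j$, and join $b'_j$ to the $j$th clause containing the variable, in cyclic order. The graph $P$ is planar and has maximum degree 3. For any $\lambda,\mu\in\{0,1\}$, the three paths

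$$q,\ a_j,\ b_{j-\lambda},\ a'_{j-\lambda},\ b'_{j-\lambda-\mu}\qquad(j=0,1,2)$$

meet only at $q$, where indices are taken modulo 3. Since $\lambda+\mu$ takes all three residues, any prescribed edge at $q$ can be routed to any prescribed one of the three clauses.

Find a subdivision of $P$ in $G$, fix its arcs, and determine the special edge at each center. For each variable, choose $\lambda,\mu$ so that the special edge leads to the clause with the negative occurrence. Discard the unused parts of the hexagons. What remains is a subdivision $W$ of the incidence graph. Place disjunctions at the clauses, the second relation of (iv) at the centers, and equality at all other blocks of $W$.

By (1), $\Pr(s=1)>0$ exactly when the occurrences of literals can be labeled with bits so that every clause has an occurrence labeled 1, and no variable has both a positive and a negative occurrence labeled 1. A satisfying assignment gives such a labeling by marking its true literals. Conversely, the literals labeled 1 are consistent, and making them true satisfies the formula. All CPT entries lie in $\{0,\frac12,1\}$. Finally, a relative approximation is positive exactly when the probability is positive.

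*Part (b).* We use small penalties, as in [3]. Let $H$ be a planar graph of maximum degree 3 with $N$ vertices, none of them isolated, and with independence number $\alpha$. Obtain $P$ by subdividing every edge twice, and let $W$ be a subdivision of $P$ in $G$.

The path representing an edge of $H$ has two adjacent internal blocks, and the arc between them gives one of them an input. Place gadget (ii) at that block, and equality at the other internal blocks of the path. Place gadget (iii) at the vertices of $H$, with $\delta=2^{-6n-2n^c}$.

In a nonzero term of (1), the vertices of $H$ whose edges all have value 1 form an independent set. Each term is therefore at most $\delta^{N-\alpha}$, and there are at most $4^n$ terms. For a lower bound, give value 1 to the edges at a maximum independent set and 0 to the edges at the other vertices of $H$, and extend these values through the equality gadgets. This term is at least $8^{-n}\delta^{N-\alpha}$. Hence any approximation $p$ within $2^{n^c}$ satisfies

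$$2^{-3n-n^c}\delta^{N-\alpha}\le p\le2^{2n+n^c}\delta^{N-\alpha}.$$

These intervals are disjoint for different integers $\alpha$, so $p$ determines $\alpha$. All CPTs have polynomial size and bit length. $\square$

## 3 Tightness

We now show that the term $\sqrt{nh}$ in Theorem 1 is necessary, and that it is specific to binary variables.

**Theorem 2** *For every integer $r\ge2$ and every perfect square $g\ge\max(4,\log_2r)$, one can construct, in time polynomial in $g$ and $r$, a max-2-connected topology of in-degree at most 2 with*

$$n=\Theta(gr^2),\qquad h=\Theta(g),\qquad t=\Omega(gr)=\Omega(\sqrt{nh}).$$

*On these topologies, a single deterministic polynomial-time algorithm computes all null-evidence marginals exactly, for binary variables with arbitrary rational CPTs.*

Taking $g=\Theta(\log r)$ gives $h=\Theta(\log n)$. Taking $g=\Theta(r^{2\theta/(1-\theta)})$ gives $h=\Theta(n^\theta)$, for any rational $0<\theta<1$. Taking $r=2$ gives $h=\Theta(n)$. At each of these depths, Theorem 1 fails for $\epsilon=0$ unless $\mathrm{NP}=\mathrm{ZPP}$.

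We use two standard facts. First, there is a constant $\eta>0$ such that for every square $g$ one can efficiently construct a simple graph $X$ on $g$ vertices, of maximum degree at most 8, in which at least $\eta|S|$ edges leave every set $S$ of at most $g/2$ vertices. These are the Margulis expanders [8, Section 8], with loops and repeated edges removed. Second, for any set of marked vertices in a graph of treewidth $k$, one can delete at most $k+1$ vertices so that no component contains more than half of the marked vertices [15].

**Proof of Theorem 2.** The topology is built in three steps.

(1) A *row* contains a directed path $p_L\to\cdots\to p_1$, its *spine*, divided into $g$ consecutive segments, one for each vertex of $X$. Segment $j$ begins with a node called its *hub*, and continues with one node for each edge of $X$ at $j$. For each edge $e$ of $X$, a source $y_e$ is a parent of the two spine nodes for $e$. Each hub also has as a parent the root of its own balanced binary tree, which has $r$ leaves and is directed towards the root.

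(2) Take $r$ rows, and write $u^i$ for the copy of $u$ in row $i$. For each of the $gr$ leaves $\ell$ of a row and each $1\le i<r$, add a source $z_\ell^i$ with children $\ell^i$ and $\ell^{i+1}$.

(3) Make $p_1^1,\ldots,p_1^r$, from left to right, the leaves of a balanced binary *top tree* directed towards its root $s$.

The sources have two children each, and the remaining nodes form a tree $T$ directed towards $s$. So the topology is max-2-connected. The bounds on in-degree, size and depth are immediate, since $g\le L\le9g$. We must bound the treewidth and give the algorithm.

*The treewidth.* We work in the underlying undirected graph, which is a subgraph of the moral graph. Mark the $gr$ hubs, and delete a set $R$ of at most $\gamma gr$ nodes, where $\gamma=\eta/200$.

Let *cell* $(i,j)$ be segment $j$ of row $i$ together with its binary tree. Let $Q_j$ consist of the $r$ cells $(i,j)$ and the sources $z$ at their leaves. The sets $Q_j$ are disjoint. Each contains $r$ disjoint paths $\ell^1,z_\ell^1,\ell^2,\ldots,\ell^r$, and each of these paths meets all cells of $Q_j$.

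Call a vertex $j$ of $X$ *bad* if $|R\cap Q_j|\ge r/4$. Call an edge $e$ bad if $R$ contains at least $r/2$ copies of $y_e$. There are at most $4\gamma g$ bad vertices and at most $2\gamma g$ bad edges.

If $j$ is not bad, then one of the paths in $Q_j$ avoids $R$, as do more than $3r/4$ of its cells. These cells lie in one component $\Gamma_j$ of $D-R$. If an edge $e=jk$ and its two ends are not bad, then in some row $i$ the cells $(i,j)$ and $(i,k)$ and the source $y_e^i$ all avoid $R$. Hence $\Gamma_j=\Gamma_k$.

Remove from $X$ the bad edges and the edges at bad vertices. This removes at most $34\gamma g<\eta g/4$ edges. Some remaining component has more than $3g/4$ vertices, since otherwise a union of components would have between $g/4$ and $g/2$ vertices, contradicting expansion. This component has no bad vertices, as those are now isolated. Thus one component of $D-R$ contains more than $9gr/16$ hubs. It follows that $t+1>\gamma gr$.

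*The algorithm.* It suffices to compute $\Pr(s=1)$. The marginal of another node $v$ is obtained by changing the CPTs along a path from $v$ to $s$ so that they copy $v$.

We first expand the probability backwards from $s$, in the manner of the duality for interacting particle systems [14]. For $v\in T$, let $\Pi(v)$ be its set of parents in $T$, and let $F_v=\Pr(v=1\mid\text{sources})$. Given the sources, the members $u$ of $\Pi(v)$ are independent, with distributions $(1-F_u,F_u)$. This is where binary domains are used. Hence

$$F_v=\sum_{J\subseteq\Pi(v)}c_v(J)\prod_{u\in J}F_u,$$

where $c_v(J)$ is a signed sum of CPT entries and depends only on the sources that are parents of $v$. Repeated substitution gives

$$\Pr(s=1)=\sum_U\mathbb E\prod_{v\in U}c_v(U\cap\Pi(v)),$$

where $U$ ranges over the subtrees of $T$ that contain $s$.

Next we average over the sources $y$. The set $U$ meets the spine of row $i$ in $p_1^i,\ldots,p_k^i$, for some $k\ge0$. Given $k$, the factor of each non-hub among these nodes is a known function of a single source $y_e^i$. The expectation $\omega_i(k)$ of the product of these factors is therefore a product of two-term sums, one for each $e$. It is easy to compute, and $\omega_i(0)=1$.

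Define numerical weights $w_v(J)$ for the non-leaves of $T$ as follows. Off the spines, $w_v=c_v$. For $v=p_k^i$, start from $c_v(J)$ if $v$ is a hub and from 1 otherwise, and multiply by $\omega_i(k)$ if $J$ contains no spine node. For a leaf $\ell$ of a row and $S\subseteq\{1,\ldots,r\}$, put $Z_\ell(S)=\mathbb E\prod_{i\in S}F_{\ell^i}$. Different leaves $\ell$ involve disjoint sets of sources, so

$$\Pr(s=1)=\sum_U\ \prod_{\text{non-leaves }v\text{ of }T\text{ in }U}w_v(U\cap\Pi(v))\ \prod_\ell Z_\ell(\{i:\ell^i\in U\}).\tag{2}$$

We evaluate (2) in all rows at once. Write the argument of $w_v$ as a vector of indicators. For a node $u$ of a row with non-source parents $a,b$, define

$$Z_u(S)=\sum_{A,B\subseteq S}Z_a(A)\,Z_b(B)\prod_{i\in S}w_{u^i}([i\in A],[i\in B]).\tag{3}$$

If $u$ has only one such parent, omit $b$ and $B$, here and below. By induction, $Z_u(S)$ is the total weight in (2) of all choices of subtrees rooted at the nodes $u^i$ with $i\in S$.

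Call a maximal interval of consecutive integers in $S$ a *run* of $S$. The key property is

$$Z_u(S)=\prod_{I\text{ a run of }S}Z_u(I).\tag{4}$$

For a leaf this holds because $F_{\ell^i}$ depends only on $z_\ell^{i-1}$ and $z_\ell^i$, so different runs involve disjoint sets of sources. If it holds for $a$ and $b$, then (3) factors over the runs of $S$, because each run of $A$ or $B$ lies within a single run of $S$. Thus (4) holds for all $u$, and it suffices to store the $O(r^2)$ values of $Z_u$ on intervals.

To compute these values, we write (4) as a matrix product whose index records the length of the current run. Let $M_{u,i}^0$ and $M_{u,i}^1$ be matrices indexed by $\{0,\ldots,r\}$, with

$$M_{u,i}^1(k,k+1)=1,\qquad M_{u,i}^0(k,0)=Z_u(\{i-k,\ldots,i-1\})\qquad(0\le k<i),$$

and all other entries 0. Let $\beta_u(k)=Z_u(\{r-k+1,\ldots,r\})$, and let $\mathbf e$ be the unit row vector at index 0. Since $Z_u(\emptyset)=1$, property (4) says that

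$$Z_u(S)=\mathbf e\,M_{u,1}^{[1\in S]}\cdots M_{u,r}^{[r\in S]}\,\beta_u.$$

Substituting this expression for $a$ and $b$ in (3) gives $Z_u(S)=(\mathbf e\otimes\mathbf e)\,K_1\cdots K_r\,(\beta_a\otimes\beta_b)$, where

$$K_i=\begin{cases}\sum_{j,k\in\{0,1\}}w_{u^i}(j,k)\,M_{a,i}^j\otimes M_{b,i}^k&\text{if }i\in S,\\[2pt] M_{a,i}^0\otimes M_{b,i}^0&\text{if }i\notin S.\end{cases}$$

We evaluate this product for each interval $S$, and build the matrices $M_{u,i}^j$ from the results. The dimension thus returns to $r+1$ after every node, and we reach $u=p_1$ in polynomially many operations.

It remains to sum over the top tree. At its $i$th leaf put $N^j=M_{p_1,i}^j$ for $j=0,1$. At a node $v$ with left parent $a$ and right parent $b$, put

$$N_v^0=N_a^0N_b^0,\qquad N_v^1=\sum_{j,k\in\{0,1\}}w_v(j,k)\,N_a^jN_b^k.$$

The superscript records whether $v\in U$. Expanding $\mathbf e\,N_s^1\beta_{p_1}$ gives (2), so this number is $\Pr(s=1)$.

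Each weight and each $Z_u(S)$ is an integer polynomial in the CPT entries, of degree at most $n$, whose coefficients have total absolute value $2^{O(n)}$. Every other number computed is a sum of at most exponentially many products of polynomially many such values. Hence all numbers have polynomial bit length. $\square$

A third value lets a node report failure while still carrying a bit. The embedding method of [1,2,3] then applies directly, with no need for blocks.

**Theorem 3** *With three-valued variables, both parts of Theorem 1 hold for every family with $t=\Omega(n^\epsilon)$ for some $\epsilon>0$.*

**Proof of Theorem 3.** Let $G$ be the undirected graph underlying $D-s$. Adding parents to bags as in Claim 1 gives $t+1\le(\Delta+1)(\mathrm{tw}(G)+2)$. So we can find the subgraphs $W$ of the two reductions as before, with single nodes in place of blocks. Any edge at a center may be declared special.

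Use the domain $\{0,1,\bot\}$. A node with a parent equal to $\bot$ takes the value $\bot$. Otherwise, a node outside $W$ takes the value 1, and a node $v$ of $W$ draws a fair bit. This bit serves as $x_e$ for all edges of $W$ leaving $v$, while the values of the entering edges are read from the parents. The node keeps its bit with a probability $\psi_v(x)$ that depends on its edges, and otherwise takes the value $\bot$.

Now $s=1$ exactly when no node is $\bot$, and (1) holds with the following factors. If no edge of $W$ leaves $v$, then $f_v=\psi_v$. Otherwise $f_v=\psi_v/2$ when the leaving edges agree, and $f_v=0$ when they do not. Hence every node supports equality. Every node also supports gadget (iii), with $\psi_v=1$ at $(1,\ldots,1)$ and $\psi_v=\delta$ elsewhere. A node with at most one leaving edge supports every relation, which gives (ii). Part (b) follows.

In part (a), $W$ has minimum degree 2. Suppose that a node $v$ of degree 3 has two leaving edges. Since $D$ is max-2-connected, its third edge enters it, and each proper ancestor of $v$ has only one child. Following entering edges of $W$ backwards from $v$ then ends at a node of degree 1, a contradiction. So all nodes of degree 3 support the required relations.

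Finally, the node of a two-literal clause may have two leaving edges. In that case either of its neighbors in $W$ has degree 2 and an entering edge. We place the disjunction at one such neighbor, and equality at the clause node. The rest of the reduction is unchanged. $\square$

The hypothesis of Theorem 3 is also close to necessary. If $t=n^{o(1)}$, then the algorithm of [12] takes time $2^{n^{o(1)}}$ times a polynomial, and hardness would give subexponential randomized algorithms for all of NP.

Together, Theorems 2 and 3 give families on which exact updating is polynomial with two values, while approximation within any factor is hard with three. Our results locate the treewidth above which all binary families are hard. They do not classify the individual binary families below that bound.
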